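\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\mb{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Uad}{\mathbf{U}_{ad}}
\newcommand{\lo}{\underline{\mathbf{u}}}
\newcommand{\up}{\overline{\mathbf{u}}}
\newcommand{\Hcurl}{\mathbf{H}(\mathbf{curl};\Omega)}

\title{Optimal Control of Maxwell's System with Smooth Data:\\ Sharp Regularity on a Cube and Reduced Basis Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
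We determine the interior Sobolev regularity of optimal controls for the stationary Maxwell system on a cube, when the control obeys both box constraints and Gauss's law. If the dielectric is in $W^{2,\infty}$, the box contains zero and the desired control is in $H^1$, then the optimal control is in $H^1_{\rm loc}$. This cannot be improved even for constant coefficients and $C^\infty$ data. For any observation region that stays away from the boundary and from one diagonal plane, we construct such data whose optimal control lies in no $W^{1,q}_{\rm loc}$ with $q>2$ and in no $W^{1+s,1}_{\rm loc}$ with $s>0$. For this control, adaptive elements of fixed degree on shape-regular meshes do not improve the convergence exponent of piecewise constants. The same barrier appears in model reduction. With one parameter, a fixed dielectric and jointly smooth data, the Kolmogorov widths of the optimal controls are $O(N^{-1})$ but need not be $O(N^{-1-s})$ for any $s>0$, and those of the states need not be $O(N^{-2-s})$. The proof nests infinitely many Braess-type networks inside one smooth function.
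\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A current that drives a stationary electromagnetic device must conserve charge, and its density must stay within bounds. Antil and Quyen \cite{AQ} studied a parameterized optimal control problem with both constraints and built a reduced basis method for it. Like the elliptic analysis of Ali and Hinze \cite{AH}, their convergence theorem rests on a H\"older estimate for the optimal control as a function of the parameter. For Lipschitz parameter dependence it gives order $1/2$ in the fill distance of the snapshots.

This raises the question of how regular the optimal control really is, in space and in the parameter, and hence how fast it can be approximated. One expects smooth data to help. Under Gauss's law alone, the optimality system is linear. Under box constraints alone, the optimal control is a pointwise truncation. The truncation of a smooth function is Lipschitz and has a gradient of bounded variation \cite{Sav}, so it lies in $H^s$ for every $s<3/2$. The goal of this paper is to show that, under the two constraints together, exactly one derivative in $L^2$ survives.

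Theorem~\ref{t:reg} provides that derivative on cuboids, for a dielectric in $W^{2,\infty}$ that does not depend on the parameter. Our main results are the converse statements. They concern one family of problems on a cube, with constant coefficients, one parameter and jointly $C^\infty$ data. The observation region stays away from the boundary and from the plane $x_1=x_2$. By Theorem~\ref{t:main}, the gradient of the optimal control has neither higher integrability nor fractional differentiability. By Theorem~\ref{t:fem}, elements of fixed degree on $N$ adaptively chosen shape-regular cells cannot reach the error $O(N^{-1/3-s})$. By Theorem~\ref{t:width}, no linear spaces of dimension $N$ approximate the controls to $O(N^{-1-s})$ or the states to $O(N^{-2-s})$. The exponents $1/3$ and $1$ are attained. These are worst-case statements, and Remark~\ref{r:scope} describes their scope.

The irregularity arises in the interior and is not inherited from the data. We arrange that each horizontal slice of the control solves a planar flow problem whose driving voltage depends on the height. A small network in the slice turns one rise of its input current into many rises and falls of a much smaller output current, and loses only a fixed fraction of the total variation in doing so. The output feeds a smaller network, and so on. The currents decay faster than any power of the size of the networks, so the data are smooth. Their total variation decays more slowly than any power of the size, so the solution is not.

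We next mention related work. In two dimensions, a stream function turns the two constraints into a gradient constraint. For the classical gradient constraint on a convex domain, Brezis and Stampacchia \cite{BS} proved estimates that correspond to $W^{1,q}$ regularity of the current for every finite $q$. Constraints on the gradient and on the curl are surveyed in \cite{RS}. Theorem~\ref{t:reg} is a difference quotient argument in the tradition of \cite{BS,San}. The building block of our network is due to Braess \cite{Br}. That nested networks make parametric flows change exponentially often goes back to Zadeh \cite{Za}, and Klimm and Warode \cite{KW} showed this for nested Braess graphs. The description of a continuous flow by its cheapest paths is that of congested transport \cite{CJS}. What we add is a network whose loss does not depend on the number of oscillations, and a way to nest infinitely many of them with smooth data. Width estimates for holomorphic solution maps \cite{CD,LZ} do not apply under box constraints. Slow width decay for a different class of control problems is addressed in \cite{KLM}.

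The paper is organized as follows. Section~\ref{s:problem} states the problem, and Section~\ref{s:prelim} relates it to a planar one. Section~\ref{s:reg} proves the regularity result. The nested networks are built in Section~\ref{s:cascade}. Sharpness is proved in Section~\ref{s:sharp}, and the approximation lower bounds in Section~\ref{s:approx}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}\label{s:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Omega\subset\R^3$ be an open cuboid with edges parallel to the axes, let $D\subset\Omega$ be measurable, and let $\cP\subset\R^p$ be compact. For $\mu\in\cP$, the state $\mb E\in\mb H_0(\mb{curl};\Omega)$ is the weak solution of
\begin{equation}\label{e:state}
\nabla\times(\sigma^{-1}(\mu)\nabla\times\mb E)=\epsilon\mb u,\qquad \nabla\cdot(\epsilon\mb E)=\rho(\mu).
\end{equation}
The scalar coefficients $\epsilon$ and $\sigma$ lie between positive constants, and $\rho(\mu)\in L^2(\Omega)$. Throughout, $\epsilon$ does not depend on $\mu$. The admissible controls are
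\[
\Uad:=\{\mb u\in\mb L^2(\Omega)\mid \nabla\cdot(\epsilon\mb u)=0,\ \lo\le\mb u\le\up\},
\]
where $\lo,\up\in\R^3$ satisfy $\lo\le\mb 0\le\up$ and $\lo<\up$ in each component. Given $\alpha>0$, $\mb E_d(\mu)\in\mb L^2(D)$ and $\mb u_d(\mu)\in\mb L^2(\Omega)$, the problem of \cite{AQ} is
\begin{equation}\tag{$\mathbb P$}
\min_{\mb u\in\Uad}\ \frac12\|\sqrt\epsilon\,(\mb E-\mb E_d(\mu))\|^2_{\mb L^2(D)}+\frac\alpha2\|\sqrt\epsilon\,(\mb u-\mb u_d(\mu))\|^2_{\mb L^2(\Omega)}\quad\text{subject to \eqref{e:state}.}
\end{equation}
It has a unique solution $(\mb u^*(\mu),\mb E^*(\mu))$.

The best accuracy of a reduced space of dimension $N$ for a set $\mathcal M$ in a Hilbert space $X$ is the Kolmogorov width
\[
d_N(\mathcal M;X):=\inf_{\dim X_N\le N}\ \sup_{g\in\mathcal M}\ \operatorname{dist}_X(g,X_N).
\]
We apply it to the sets $\mb u^*(\cP)$ and $\mb E^*(\cP)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

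%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{s:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Optimality system}

Write $\langle\mb f,\mb g\rangle:=\int_\Omega\epsilon\,\mb f\cdot\mb g$ and $\mb V:=\{\mb\Phi\in\mb H_0(\mb{curl};\Omega)\mid\nabla\cdot(\epsilon\mb\Phi)=0\}$. The adjoint state $\mb F\in\mb V$ of a control with state $\mb E$ is defined by
\[
(\sigma^{-1}\nabla\times\mb F,\nabla\times\mb\Phi)_{\mb L^2(\Omega)}=(\epsilon(\mb E-\mb E_d),\mb\Phi)_{\mb L^2(D)}\qquad\forall\,\mb\Phi\in\mb V.
\]
The difference of two states lies in $\mb V$. Hence, as in \cite[Theorem~4.1]{AQ}, a control $\mb u^*\in\Uad$ with adjoint state $\mb F^*$ is optimal if and only if
\begin{equation}\label{e:vi}
\langle\mb u_d-\alpha^{-1}\mb F^*-\mb u^*,\ \mb u-\mb u^*\rangle\le0\qquad\forall\,\mb u\in\Uad .
\end{equation}

\subsection{A planar problem}\label{ss:planar}

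Let $Q:=(-1,1)^2$, with points $x'=(x_1,x_2)$. We use the rotated coordinates
\[
\tau:=(x_1+x_2)/\sqrt2,\qquad \xi:=(x_2-x_1)/\sqrt2,\qquad \mb e:=\nabla\tau ,
\]
in which $Q=\{|\tau|+|\xi|<\sqrt2\}$. In the plane we call the $\tau$-direction horizontal. For $\bar v_1,\bar v_2>0$ put
\[
\mb K:=\{\mb v\in L^2(Q)^2\mid\nabla\cdot\mb v=0,\ 0\le v_i\le\bar v_i\}.
\]
Given a smooth function $W\ge0$ and $t\in\R$, let $\mb v_t$ be the $L^2$-projection of $(t-W)\mb e$ onto $\mb K$. Then $\mb v_t=\mb 0$ for $t\le0$, and
\begin{equation}\label{e:lip}
\|\mb v_t-\mb v_{t'}\|_{L^2(Q)}\le2|t-t'|.
\end{equation}

Every $\mb v\in\mb K$ equals $(\partial_2\psi,-\partial_1\psi)$ for a Lipschitz stream function $\psi$. We have $\mb v\cdot\mb e=\psi_\xi$, and $\mb v\ge\mb 0$ is equivalent to
\begin{equation}\label{e:cone}
|\psi_\tau|\le\psi_\xi .
\end{equation}
We call a Lipschitz function \emph{admissible} if its field satisfies $0\le v_i\le\bar v_i$. The stream function $\psi_t$ of $\mb v_t$ minimizes $\cG_Q(\psi)-t\int_Q\psi_\xi$ among admissible functions, where
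\[
\cG_A(\psi):=\int_A\Big(\frac12|\nabla\psi|^2+W\psi_\xi\Big).
\]
The integrand of $\cG_A$ is nonnegative. On a rectangle $A\subset Q$, the integral $\int_A\psi_\xi$ depends only on boundary values. So $\psi_t$ minimizes $\cG_A$ among admissible functions with the same values on $\partial A$.

Extend $\psi$ to $\R^2$ by composing it with the nearest point projection onto $\overline Q$. This preserves \eqref{e:cone}. Let $\min\psi<\ell<\max\psi$. The set $\{\psi=\ell\}$ meets each vertical line in a point or a segment. If it contains a vertical segment, then by \eqref{e:cone} it has interior points, and this can occur for only countably many $\ell$. For all other $\ell$, the set is the graph $\xi=\gamma_\ell(\tau)$ of a $1$-Lipschitz function, which we call a \emph{level curve}. Substitution on vertical lines gives
\begin{equation}\label{e:coarea}
\int g\,\psi_\xi=\iint g(\tau,\gamma_\ell(\tau))\,d\tau\,d\ell
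\end{equation}
for bounded Borel functions $g$ with bounded support.

\subsection{From the plane to the cube}

A large constant in the third component of the datum decouples the slices exactly.

\begin{lemma}\label{l:lift}
Let $\Omega=Q\times(-1,1)$ and $\bar v_3>0$. Let $b\in C^\infty([-1,1])$ satisfy $b(\pm1)=0$, and let $M_*\ge3\|b'\|_\infty$. Then the $\mb L^2$-projection of $\mb f:=((b(x_3)-W(x'))\mb e,\,-M_*)$ onto
\[
\mb K_3:=\{\mb w\in\mb L^2(\Omega)\mid\nabla\cdot\mb w=0,\ 0\le w_i\le\bar v_i\}
\]
is $(\mb v_{b(x_3)}(x'),0)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection of $\R^2$ onto $[0,\bar v_1]\times[0,\bar v_2]$, let $\nabla'$ be the gradient in $x'$, and let $\delta>0$. By strong monotonicity there is a unique $\phi_t\in H^1_0(Q)$, continuous in $t$, with
\begin{equation}\label{e:pot}
\nabla'\cdot\big(\Pi((t-W)\mb e+\nabla'\phi_t)+\delta\nabla'\phi_t\big)=0 .
\end{equation}
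Since $W\ge0$, we have $\phi_0=0$. The functions $\Phi_t:=\phi_t+t\tau$ all solve the same equation. Test the difference of two such equations with $(\Phi_t-\Phi_{t'}-\sqrt2|t-t'|)^+\in H_0^1(Q)$. This gives $|\Phi_t-\Phi_{t'}|\le\sqrt2|t-t'|$, and hence $|\phi_t-\phi_{t'}|\le3|t-t'|$.

Therefore $\phi(x):=\phi_{b(x_3)}(x')$ belongs to $H^1_0(\Omega)$ and $|\partial_3\phi|\le M_*$. Let $\mb w^\delta$ be the pointwise projection of $\mb f+\nabla\phi$ onto the box $\prod_i[0,\bar v_i]$. Its third component vanishes. For $\mb w\in\mb K_3$ we have $(\nabla\phi,\mb w)=0$, while \eqref{e:pot} gives $(\nabla\phi,\mb w^\delta)=-\delta\|\nabla'\phi\|^2$. Thus
\[
0\ge(\mb f+\nabla\phi-\mb w^\delta,\mb w-\mb w^\delta)=(\mb f-\mb w^\delta,\mb w-\mb w^\delta)+\delta\|\nabla'\phi\|^2 .
\]
So $\delta\|\nabla'\phi\|^2$ is bounded, and $\delta\nabla'\phi\to0$ in $L^2$ as $\delta\to0$. By \eqref{e:pot}, a weak limit $\mb w^0$ of $\mb w^\delta$ lies in $\mb K_3$. By weak lower semicontinuity, $(\mb f-\mb w^0,\mb w-\mb w^0)\le0$ for all $\mb w\in\mb K_3$. Hence $\mb w^0$ is the projection of $\mb f$.

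Since $w^0_3=0$, almost every slice of $\mb w^0$ belongs to $\mb K$. The field $(\mb v_{b(x_3)},0)\in\mb K_3$ is at least as close to $\mb f$ on each such slice, so it equals $\mb w^0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Regularity of the optimal control}\label{s:reg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}\label{t:reg}
In the setting of Section~\ref{s:problem}, the following hold.

(i) If $\epsilon\in W^{2,\infty}(\Omega)$ and $\mb u_d(\mu)\in\mb H^1(\Omega)$, then $\mb u^*(\mu)\in\mb H^1_{\rm loc}(\Omega)$. The local norms are uniformly bounded when $\mb u_d$, $\mb E_d$ and $\rho$ range over bounded sets of $\mb H^1(\Omega)$, $\mb L^2(D)$ and $L^2(\Omega)$.

(ii) If $\sigma$ is Lipschitz in $\mu$ with values in $L^\infty$, and $\rho$, $\mb u_d$, $\mb E_d$ are Lipschitz in $\mu$ with values in $L^2$, then $\mb u^*:\cP\to\mb L^2(\Omega)$ is Lipschitz and $d_N(\mb u^*(\cP);\mb L^2(\Omega))\le CN^{-1/p}$.
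\end{theorem}

\begin{proof}
(i) Write $\mb u=\mb u^*$ and $\mb f=\mb u_d-\alpha^{-1}\mb F^*$. On a convex domain, $\mb H_0(\mb{curl})\cap\mb H(\mathrm{div})$ embeds in $\mb H^1$ \cite[Theorem~2.17]{ABDG}. Since $\nabla\cdot\mb F^*=-\epsilon^{-1}\nabla\epsilon\cdot\mb F^*$, we get $\mb f\in\mb H^1(\Omega)$.

We estimate $\partial_3\mb u$; the other directions are the same. Let $\zeta=\zeta(x_3)$ be smooth and vanish near the two faces normal to $\mb e_3$. For small $h>0$, the maps $X_\pm(x):=x\pm h\zeta(x_3)\mb e_3$ are diffeomorphisms of $\Omega$ with Jacobians $J_\pm=1\pm h\zeta'$. Define an operator $T$ on each component by
\[
Tg:=\omega_+\,g\circ X_++\omega_-\,g\circ X_-,\qquad \omega_\pm:=\frac{\epsilon\circ X_\pm}{2\epsilon}\,J_\pm^{\iota},
\]
with $\iota=1$ for the first two components and $\iota=0$ for the third. Then $\epsilon T\mb u$ is the mean of two Piola transforms of $\epsilon\mb u$, so it is divergence free. The adjoint of $T$ for $\langle\cdot,\cdot\rangle$ is
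\[
T^*g=\tfrac12\sum_\pm(J_\pm^{\iota-1}g)\circ X_\pm^{-1}.
\]
Both $T$ and $T^*$ have the form $g\mapsto\sum_\pm a_\pm\,g\circ\Psi_\pm$, where $a_\pm=\frac12+O(h)$, $a_++a_-=1+O(h^2)$ and $\Psi_\pm=X_\pm+O(h^2)$ in $C^1$. Applied to $\mb f\in\mb H^1$, each differs from $\frac12\sum_\pm\mb f\circ X_\pm$ by $O(h^2)$ in $\mb L^2$. Hence
\begin{equation}\label{e:sym}
\|(T^*-T)\mb f\|_{\mb L^2(\Omega)}\le Ch^2 .
\end{equation}

The box contains $\mb 0$, so $(1-Ch^2)T\mb u\in\Uad$ for a suitable $C$. Testing \eqref{e:vi} with this control gives $\langle\mb u-\mb f,\mb u-T\mb u\rangle\le Ch^2$. Consider the nonnegative symmetric form
\[
\mathcal D(\mb g,\mb u):=\sum_{i,\pm}\int_\Omega\epsilon\,\omega_\pm\,(g_i\circ X_\pm-g_i)(u_i\circ X_\pm-u_i).
\]
Expanding the product and using $T1=1+O(h^2)$ and $T^*1=1+O(h^2)$, we find
\[
\mathcal D(\mb g,\mb u)=2\langle\mb g,\mb u-T\mb u\rangle+\langle(T^*-T)\mb g,\mb u\rangle+O(h^2)\|\mb g\|_{\mb L^2}\|\mb u\|_{\mb L^2}.
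\]
The middle term vanishes for $\mb g=\mb u$ and is bounded by \eqref{e:sym} for $\mb g=\mb f$. Since $\mathcal D(\mb f,\mb f)\le Ch^2$, it follows that
\[
\mathcal D(\mb u,\mb u)\le\mathcal D(\mb f,\mb u)+Ch^2\le Ch\,\mathcal D(\mb u,\mb u)^{1/2}+Ch^2 .
\]
So $\mathcal D(\mb u,\mb u)\le Ch^2$. This bounds the difference quotients of $\mb u$ in $\mb L^2$ on $\{\zeta=1\}$.

(ii) This is standard. The reduced gradient $\mb u\mapsto\alpha(\mb u-\mb u_d(\mu))+\mb F(\mb u;\mu)$ is strongly monotone with constant $\alpha$. It is Lipschitz in $\mu$, uniformly on the bounded set $\Uad$. Adding the inequalities \eqref{e:vi} for two parameters gives the Lipschitz bound. For the width, cover $\cP$ by $N$ balls of radius $CN^{-1/p}$ and take one snapshot in each.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A cascade of networks}\label{s:cascade}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

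Our aim in this section is a smooth $W$ for which $t\mapsto\mb v_t$ oscillates on infinitely many scales. We start with two auxiliary results.

\subsection{An oscillating network}

Fix $m\ge1$. The network has nodes $\mathsf S,\mathsf A,\mathsf B,\mathsf T$ and $\mathsf P_j,\mathsf Q_j$ for $1\le j\le m$. Its directed edges $e$ have the following resistances $R_e$ and tolls $c_e$, with numbers $\theta_j>0$ to be chosen:
\[
\begin{array}{c|ccccc|ccccc}
e&\mathsf{ST}&\mathsf{SB}&\mathsf{AB}&\mathsf{AT}&\mathsf{BT}&\mathsf{SP}_j&\mathsf P_j\mathsf Q_j&\mathsf Q_j\mathsf A&\mathsf{SQ}_j&\mathsf P_j\mathsf A\\\hline
R_e&1&1/3&16&1&1&m&0&m&0&0\\
c_e&0&5/6&0&0&0&0&0&0&\theta_j/2&\theta_j/2
\end{array}
\]
The last five columns describe $m$ Braess networks in parallel between $\mathsf S$ and $\mathsf A$. Let $y^*(I)$ minimize
\[
\cN(y):=\sum_e\Big(\frac12R_ey_e^2+c_ey_e\Big)
\]
among nonnegative flows $y$ of value $I$ from $\mathsf S$ to $\mathsf T$. Every such flow satisfies
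\begin{equation}\label{e:convex}
\cN(y)-\cN(y^*(I))\ge8\,(y_{\mathsf{AB}}-y^*_{\mathsf{AB}}(I))^2 .
\end{equation}
In particular, $y^*_{\mathsf{AB}}(I)$ is unique.

\begin{lemma}\label{l:net}
One can choose $\theta_1,\dots,\theta_m$ and values
\[
2<I_1^-<I_1^+<I_2^-<\dots<I_m^+<I_{m+1}^-<10
\]
such that $y^*_{\mathsf{AB}}(I_j^-)=0$ and $y^*_{\mathsf{AB}}(I_j^+)\ge1/(132m)$.
\end{lemma}

\begin{proof}
A flow is optimal if there are node potentials $\pi$ with $R_ey_e+c_e\ge\pi_{\rm head}-\pi_{\rm tail}$ on every edge, and equality where $y_e>0$. Let $\pi_{\mathsf S}=0$ and $\pi_{\mathsf A}=\theta>0$. The $j$th Braess network meets these conditions in two regimes.
\begin{itemize}
\item If $\theta\le\theta_j$, take $\pi_{\mathsf P_j}=\pi_{\mathsf Q_j}=\theta/2$ and send $\theta/(2m)$ along $\mathsf{SP}_j\mathsf Q_j\mathsf A$.
\item If $\theta\ge\theta_j$, take $\pi_{\mathsf P_j}=\theta-\theta_j/2$ and $\pi_{\mathsf Q_j}=\theta_j/2$, and send $(\theta-\theta_j/2)/m$ along each of $\mathsf{SP}_j\mathsf A$ and $\mathsf{SQ}_j\mathsf A$.
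\end{itemize}
When exactly the first $j$ of them are in the second regime, the flow into $\mathsf A$ is
\[
S_j(\theta):=\sum_{i\le j}\frac{2\theta-\theta_i}{m}+(m-j)\frac{\theta}{2m}.
\]
This function is affine with slope in $[\frac12,2]$, and $S_j(\theta_j)-S_{j-1}(\theta_j)=h_j:=\theta_j/(2m)$.

Put $L(\theta):=3\theta-\frac52$ and $\theta_1:=1$, so that $S_0(\theta_1)=L(\theta_1)$. Define $\theta_{j+1}$ by $S_j(\theta_{j+1})=L(\theta_{j+1})$. Comparing slopes gives $\frac25h_j\le\theta_{j+1}-\theta_j\le h_j$. Hence $1\le\theta_j\le\exp(1/2)<1.65$ for $j\le m+1$.

Write $L_j:=L(\theta_j)$. For $z\ge0$ consider
\[
y_{\mathsf{AB}}=z,\quad y_{\mathsf{SB}}=L_j+48z,\quad y_{\mathsf{BT}}=L_j+49z,\quad y_{\mathsf{AT}}=L_j+65z,\quad y_{\mathsf{ST}}=\theta_j+L_j+65z,
\]
with $\pi_{\mathsf A}=\theta_j$, $\pi_{\mathsf B}=\theta_j+16z$ and $\pi_{\mathsf T}=y_{\mathsf{ST}}$. The optimality conditions hold with equality on these five edges, and flow is conserved at $\mathsf B$. Conservation at $\mathsf A$ requires the inflow $L_j+66z$. This equals $S_{j-1}(\theta_j)$ for $z=0$ and $S_j(\theta_j)$ for $z=h_j/66\ge1/(132m)$. The values of the two resulting optimal flows are
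\[
I_j^-=10\theta_j-\tfrac{15}2,\qquad I_j^+=I_j^-+\tfrac{179}{66}h_j<I_j^-+4h_j\le I_{j+1}^- .
\]
All of them lie in $[\frac52,9]$.
\end{proof}

\subsection{Realization by a smooth function}

All rectangles in this subsection and the next are written in the coordinates $(\tau,\xi)$. Put
\[
Y:=[-12,12]\times[-3,3],\qquad Y':=Y\cap\{|\xi|\le2\},\qquad Y_0:=Y\cap\{|\tau|\le10\},
\]
and $\Sigma^\pm:=\partial Y\cap\{\pm\xi\ge1\}$. We say that $\psi$ \emph{feeds $rY$ with current $I$} if it is constant on each of the connected sets $r\Sigma^\pm$, and the two constants differ by $I$. In that case $\int_{rY}\psi_\xi=24rI$.

Fix an integer $\nu\ge24$ and set
\begin{equation}\label{e:type}
\lambda:=1/\nu,\qquad m:=\nu^\nu,\qquad\vartheta:=1/(3000m).
\end{equation}

\emph{The drawing.} Place $\mathsf S,\mathsf A,\mathsf B,\mathsf T$ on the $\tau$-axis at $\tau=-9,-3,3,9$. Draw $\mathsf{AB}$ along the axis, and draw $\mathsf{ST}$, $\mathsf{SB}$, $\mathsf{AT}$ as the graphs of
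\[
\tfrac12\min(\tau+9,2,9-\tau),\qquad\tfrac14\min(\tau+9,2,3-\tau),\qquad-\tfrac14\min(\tau+3,2,9-\tau).
\]
Draw the path $\mathsf{SP}_j\mathsf Q_j\mathsf A$ as the graph of $-\frac{j}{2m+2}\min(\tau+9,2,-3-\tau)$, with $\mathsf P_j,\mathsf Q_j$ at $\tau=-6.5,-5.5$. Draw $\mathsf{SQ}_j$ slightly above this path and $\mathsf P_j\mathsf A$ slightly below it. In this way each edge becomes the graph, directed from left to right, of a piecewise affine function $g_e$ that has a horizontal part and satisfies $|g_e|\le1$ and $|g_e'|\le\frac12$. Edges meet only at common nodes. Over $|\tau|\le1$, all edges except $\mathsf{AB}$ lie in $|\xi|\ge\frac12$, while $2\lambda Y\subset[-1,1]\times[-\frac14,\frac14]$.

Strictly inside a horizontal part of each edge choose an open segment, and call its length $3l_e$. For $\mathsf{AB}$ choose $-\frac52<\tau<-\frac32$. Removing these segments splits the drawing into disjoint compact sets, one for each node. Add $\lambda Y'$ to the set of $\mathsf B$, and add the two components of $Y\cap\{|\tau|\ge9\}$ to the sets of $\mathsf S$ and $\mathsf T$. We call the results \emph{node sets}. The \emph{gate} $B_e$ is the closed rectangle of half-height $3w$ centered on the removed segment of $e$. We fix $0<w\le\min(\lambda/4,\min_el_e/6)$ so small that:
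\begin{itemize}
\item the closed $2w$-neighborhoods of the node sets are pairwise disjoint, and so are the gates;
\item within distance $2w$ of $B_e$, the enlarged drawing consists only of a horizontal part of $e$.
\end{itemize}

\emph{The channels.} A \emph{channel} is a set $\{|\xi-g(\tau)|\le\tilde w(\tau)\}$ over a compact $\tau$-interval, where $g$ and $\tilde w>0$ are piecewise affine with slopes at most $\frac12$ in modulus. Its stream function is
\[
\beta:=\Lambda\Big(\frac{\xi-g(\tau)}{2\tilde w(\tau)}\Big),\qquad\Lambda(s):=\min\big(1,\max(0,s+\tfrac12)\big).
\]
It satisfies \eqref{e:cone}, and its gradient vanishes outside the channel.

Let $\eta>0$ be small. Give the edge $e$ the channel with center line $g_e$ and half-width $w_e=w$, with one modification if $R_e>0$. In that case set $w_e=\eta l_e/(2R_e)\le w$ on the middle third of the gate, and interpolate linearly on the outer thirds. Add two channels along the axis over $9\le|\tau|\le10$, with half-width growing linearly from $w$ to $\frac12$.

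Each path from $\mathsf S$ to $\mathsf T$ now gives a channel across $Y_0$, contained in $Y'$, whose stream function equals $\Lambda(\xi)$ on $\partial Y_0$. The narrow middle third of $B_e$ contributes exactly $R_e/(2\eta)$ to $\frac12\int|\nabla\beta|^2$. All remaining parts contribute at most $C(\nu)\log(1/\eta)$. We call the channel of the path $\mathsf{ST}$ the \emph{bypass}. For small $\eta$ its stream function satisfies
\begin{equation}\label{e:bypass}
\frac12\int_{Y_0}|\nabla\beta_{\mathsf{ST}}|^2\le\frac1\eta .
\end{equation}

\emph{The function.} Let $G$ be the union of $\lambda Y'$ and all these channels. Choose a smooth $\omega\ge0$ on $\R^2$ that is positive exactly on $((-10,10)\times(-4,4))\setminus G$. Choose smooth $\omega_e\ge0$ supported in $B_e$, which for $|\xi-g_e|\le2w$ depend only on $\tau$ and have $\tau$-integral one. For $M>0$ set
\begin{equation}\label{e:What}
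\widehat W:=M\omega+\eta^{-1}\sum_ec_e\,\omega_e .
\end{equation}
This function is supported in $[-10,10]\times[-4,4]$. It vanishes on $\lambda Y'$ and on the bypass.

\begin{lemma}\label{l:stage}
For every $\nu\ge24$ there is $\eta_0(\nu)>0$, and for every $\eta\le\eta_0(\nu)$ there is $M$, such that \eqref{e:bypass} and the following statement hold.

Let $(\nu',\eta')$ be a second pair, with $\eta/2\le\eta'\le\eta_0(\nu')$ and bypass $G'$. Let $W=\widehat W+W_{\rm out}+W_{\rm in}$ with continuous $W_{\rm out},W_{\rm in}\ge0$. Assume that $W_{\rm out}=0$ on $Y'$, and that $W_{\rm in}$ is supported in $\lambda([-10,10]\times[-4,4])$ and vanishes on $\lambda G'$. Assume that $\bar v_1,\bar v_2$ exceed a number that depends only on the two pairs. Suppose that an admissible $\psi$ feeds $Y$ with current $I\in[2,10]$ and minimizes $\cG_Y$ for its boundary values. Then $\psi$ feeds $\lambda Y$, with a current $I'$ that satisfies
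\begin{equation}\label{e:stage}
|I'-y^*_{\mathsf{AB}}(I)|\le\tfrac12\,y^*_{\mathsf{AB}}(I)+\vartheta .
\end{equation}
In particular, $I'<2\vartheta$ if $I=I_j^-$, and $I'>10\vartheta$ if $I=I_j^+$.
\end{lemma}

\begin{proof}
Normalize $\psi=0$ on $\Sigma^-$. The level curves with $0<\ell<I$ cross $Y$ from left to right.

\emph{Step 1: gluing.} Let $\chi$ satisfy \eqref{e:cone} on $Y$, with $\chi=0$ on $\Sigma^-$ and $\chi=I_\chi$ on $\Sigma^+$. Let $\beta$ satisfy \eqref{e:cone} on $Y_0$, with $\beta=I_\chi\Lambda(\xi)$ on $\partial Y_0$. Define $[\chi,\beta]:=\beta$ on $Y_0$, and on $Y\setminus Y_0$ put
\[
[\chi,\beta]:=\min(\beta^+,\max(\beta^-,\chi)),\qquad\beta^\pm:=I_\chi\Lambda\big(\xi\pm\tfrac34(|\tau|-10)\big).
\]
We have $\beta^+=\beta^-=\beta$ at $|\tau|=10$, and $\beta^-\le\chi\le\beta^+$ on $\partial Y\setminus Y_0$. So $[\chi,\beta]$ is Lipschitz and equals $\chi$ on $\partial Y$. Almost everywhere in $Y\setminus Y_0$ its gradient is one of $\nabla\chi$, $\nabla\beta^+$, $\nabla\beta^-$. The functions $\beta^\pm$ satisfy \eqref{e:cone}. Their gradients are bounded by $2I_\chi$ and vanish outside $Y'\setminus Y_0$, and on that set $W=0$.

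\emph{Step 2: the level curves stay near $G$.} For $L>0$, let $\cB$ be the set of levels $\ell\in(0,I)$ with $\int_{-10}^{10}W(\tau,\gamma_\ell(\tau))\,d\tau>L$. We reroute these levels through the bypass. To leave room under the upper bound, we also reroute the fraction $\theta:=|\cB|/I$ of all other levels. Put
\[
\varphi(\ell):=\int_0^\ell\big(\theta+(1-\theta)1_{\cB}\big),\qquad\chi:=\varphi\circ\psi,\qquad\tilde\psi:=\psi-\chi+[\chi,I_\chi\beta_{\mathsf{ST}}],
\]
where $I_\chi=\varphi(I)\le2|\cB|$. Then $\tilde\psi=\psi$ on $\partial Y$. At almost every point, the fields of $\tilde\psi$ and $\psi$ satisfy either $\tilde{\mb v}=\mb v$ or
\[
\tilde{\mb v}=(1-\varphi'(\psi))\,\mb v+\mb g,\qquad\mb g\ge\mb 0,\quad|\mb g|\le C_1|\cB|,\quad W\mb g=\mb 0 .
\]
The second alternative holds throughout $Y_0$, and $C_1$ depends only on $\nu$ and $\eta$. Since $\varphi'\ge\theta$ and $|\cB|\le10\theta$, the function $\tilde\psi$ is admissible when $\bar v_i\ge10C_1$. By minimality, \eqref{e:coarea} and $\varphi'=1$ on $\cB$,
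\[
0\le\cG_Y(\tilde\psi)-\cG_Y(\psi)\le C_1|\cB|\int_Y|\mb v|+\tfrac12C_1^2|\cB|^2|Y|-L|\cB| .
\]
Here $\int_Y|\mb v|\le\sqrt2\int_Y\psi_\xi\le240\sqrt2$ and $|\cB|\le10$. So $|\cB|=0$ for some $L=L(\nu,\eta)$ that does not depend on $M$. Almost every level curve therefore satisfies $\int\omega(\tau,\gamma_\ell)\,d\tau\le L/M$.

Let $0<\delta<w$. If a level curve contains a point of $Y$ at distance at least $\delta$ from $G\cup(Y\setminus Y_0)$, then it stays at distance at least $\delta/2$ over a $\tau$-interval of length $\delta/2$. Hence $\int\omega\,d\tau\ge c(\nu,\eta,\delta)>0$ along it. We fix $\delta$ in Step~3 and then take $M>L/c$. Almost every level curve then stays, inside $Y$, within $\delta$ of $G\cup(Y\setminus Y_0)$.

\emph{Step 3: the level curves define a network flow.} Such a curve lies within $2w$ of the enlarged drawing. If it meets a gate, it cannot leave through the horizontal sides, so it crosses the gate from left to right. Between gates it stays near a single node set. Thus it follows a directed path from $\mathsf S$ to $\mathsf T$. Let $y_e$ be the measure of the levels whose curves cross $B_e$. Then $y$ is a nonnegative flow of value $I$.

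These curves avoid $\lambda\Sigma^\pm$. Indeed, the horizontal sides of $\lambda Y$ have distance $\lambda$ from $G$. A curve through a vertical part of $\lambda\Sigma^\pm$ satisfies $\lambda/2\le|\xi|\le7\lambda/2$ at the adjacent abscissa $|\tau|=25\lambda/2$, where its distance from $G$ is at least $\lambda/4>\delta$. So each interval $\psi(\lambda\Sigma^\pm)$ has measure zero, and $\psi$ feeds $\lambda Y$. A curve crosses $\lambda Y$ exactly when it crosses $B_{\mathsf{AB}}$, hence $I'=y_{\mathsf{AB}}$.

On each vertical section of $B_e$ we have $\int\psi_\xi\,d\xi=y_e$, and $\psi_\xi$ vanishes there for $|\xi-g_e|>w_e+2\delta$. By the Cauchy--Schwarz inequality, the middle third of $B_e$ contributes at least $l_ey_e^2/(4w_e+8\delta)$ to $\frac12\int|\nabla\psi|^2$. By \eqref{e:coarea}, the toll term contributes $c_ey_e/\eta$. We can therefore fix $\delta=\delta(\nu,\eta)$ so small that
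\begin{equation}\label{e:lower}
\cG_{Y_0}(\psi)\ge\eta^{-1}\cN(y)-1 .
\end{equation}

\emph{Step 4: comparison with the optimal flow.} Alter the channel of $\mathsf{AB}$ inside $\lambda Y'$. Over $|\tau|\le10\lambda$ replace it by $\lambda G'$, and over $10\lambda\le|\tau|\le12\lambda$ let its half-width pass linearly from $\lambda/2$ to $w$. We have $W=0$ on the new part. The Dirichlet integral is scale invariant, so by \eqref{e:bypass} a unit current has energy at most $2/\eta+C(\nu)$ there.

Write $y^*=y^*(I)$ as a nonnegative combination of paths, and let $\beta$ be the same combination of their stream functions. It is admissible if the $\bar v_i$ are large in terms of the two pairs, and
\[
\cG_{Y_0}(\beta)\le\eta^{-1}\big(\cN(y^*)+2(y^*_{\mathsf{AB}})^2\big)+C(\nu)\log(1/\eta).
\]
By Step~1, $\cG_{Y\setminus Y_0}([\psi,\beta])\le\cG_{Y\setminus Y_0}(\psi)+C$ with an absolute constant. Minimality thus gives $\cG_{Y_0}(\psi)\le\cG_{Y_0}(\beta)+C$. Together with \eqref{e:convex} and \eqref{e:lower}, this yields
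\[
8(I'-y^*_{\mathsf{AB}})^2\le2(y^*_{\mathsf{AB}})^2+C(\nu)\,\eta\log(1/\eta).
\]
The constant $C(\nu)$ does not depend on $\eta$, $M$ or the second pair. Choose $\eta_0(\nu)$ so that the last term is at most $8\vartheta^2$. This proves \eqref{e:stage}. The final assertion follows from Lemma~\ref{l:net}, because $1/(264m)-\vartheta>10\vartheta$.
\end{proof}

The conclusion that $\psi$ feeds $\lambda Y$ is exact. For this reason the lemma can be iterated without any accumulation of errors.

\subsection{Nesting}

We now state the main result of this section.

\begin{proposition}\label{p:cascade}
Let $\delta_0>0$. There are a nonnegative $W\in C^\infty(\R^2)$, numbers $T,V>0$, and positive sequences $r_k\le1/50$, $a_k$, $n_k$ with
\begin{equation}\label{e:scales}
n_ka_k=1500^{1-k},\qquad\frac{k}{\log(1/r_k)}\to0,\qquad\frac{\log(1/r_k)}{\log n_k}\to0,
\end{equation}
such that the following hold whenever $\bar v_1,\bar v_2\ge V$.

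(i) For $t\le T$, the field $\mb v_t$ vanishes in $\{|\xi|>\delta_0\}$.

(ii) The functions
\[
I_k(t):=\frac1{24r_k}\int_{r_kY}\mb v_t\cdot\mb e
\]
are $1$-Lipschitz. There is $t_*\in(0,T)$ such that every neighborhood of $t_*$ contains, for some $c>0$ and all large $k$, at least $cn_k$ nonoverlapping intervals at whose endpoints $I_k$ takes the two values $2a_k$ and $10a_k$.
\end{proposition}

\begin{proof}
\emph{Step 1: the stages.} Choose integers $24\le\nu_n\nearrow\infty$, $n\ge n_0$, growing so slowly that $2^{-n}\le\eta_0(\nu_n)$. We call the pair $(\nu_n,2^{-n})$, with its function \eqref{e:What}, \emph{type $n$}. Let $H_n$ bound the $C^{\nu_n}$-norm of that function. Let it also bound the threshold for $\bar v_i$ in Lemma~\ref{l:stage}, for a second pair of type $n$ or $n+1$.

We assign types to the stages $k=1,2,\dots$ in increasing order, using each type a finite, positive number of times. Denote the quantities \eqref{e:type} and \eqref{e:What} of stage $k$ by $\lambda_k,m_k,\vartheta_k,\widehat W_k$. Put $r_1:=\min(1/50,\delta_0/3)$, $a_1:=n_1:=1$, and
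\[
r_{k+1}:=\lambda_kr_k,\qquad a_{k+1}:=\vartheta_ka_k,\qquad n_{k+1}:=2m_kn_k,\qquad W_k:=\frac{a_k}{r_k}\widehat W_k(\cdot/r_k).
\]
Then \eqref{e:scales} holds because $\nu_n\to\infty$.

Each stage of type $n$ or higher reduces $a_kr_k^{-\nu_n}$ by a factor of at least $3000$. So we may repeat type $n$ until the next index $k$ satisfies
\[
a_kr_k^{-\nu_n}H_{n+1}\le2^{-k}.
\]
This inequality then persists for all stages of type $n+1$. For those stages it gives $\|W_k\|_{C^{\nu_n-1}}\le2^{-k}$, so $\sum_kW_k\in C^\infty$. It also gives $r_k/a_k\ge H_{n+1}$. Hence, for $V$ large, the rescaled bounds $\bar v_ir_k/a_k$ meet the requirement of Lemma~\ref{l:stage} at every stage.

\emph{Step 2: feeding the first stage.} Let $\omega_0\ge0$ be smooth and vanish exactly on $G_0:=\{|\xi|\le r_1/4\}\cup r_1Y'$. Put
\[
W:=M_0\omega_0+\sum_{k\ge1}W_k .
\]
Join the strip $|\xi|\le r_1/4$ to the bypass of stage $1$, as in Step~4 of the last proof. The stream function $\beta_0$ of this channel satisfies $W\nabla\beta_0=0$ and $\int_Q\partial_\xi\beta_0\ge2$. Enlarge $V$ so that $20\beta_0$ is admissible. Put $C_0:=200\int_Q|\nabla\beta_0|^2$ and $T:=C_0/5$. These numbers do not depend on $M_0$. Since $\int_Q\psi_\xi\le3\operatorname{osc}\psi$, comparison with $20\beta_0$ gives $-3t\operatorname{osc}\psi_t\le C_0-40t$ for $t>0$. In particular,
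\begin{equation}\label{e:osc}
\operatorname{osc}\psi_{T/2}\ge10 .
\end{equation}

Let $t\le T$. Almost every level curve of $\psi_t$ satisfies $\int(W-t)\,d\tau<0$ along its part in $Q$. Otherwise let $\cB$ be the set of the remaining levels, and replace $\psi_t$ by $\varphi\circ\psi_t$ with $\varphi'=1-1_{\cB}$. By \eqref{e:coarea}, this would strictly lower the energy.

The part of a level curve in $Q$ is an arc that meets $\{\tau=0\}$. We have just seen that it contains a point where $\omega_0<T/M_0$, and that $\int\omega_0\,d\tau\le3T/M_0$ along it. Fix $M_0$ large. The first fact then puts a point of the arc within $r_1/16$ of $G_0$. The second prevents the arc from moving from distance $r_1/16$ to distance $r_1/8$. So almost every arc stays within $r_1/8$ of $G_0$. By \eqref{e:coarea} and \eqref{e:cone}, this proves (i).

As in Step~3 of the last proof, the arcs avoid $r_1\Sigma^\pm$, and all of them cross $r_1Y$. Thus $\psi_t$ feeds $r_1Y$ with current $I_1(t)=\operatorname{osc}\psi_t$.

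\emph{Step 3: induction.} The Lipschitz bound for $I_k$ follows from \eqref{e:lip} and $|r_kY|=144r_k^2$. Call a compact interval in $[0,T/2]$ a \emph{$k$-interval} if, for all $t$ in it, $\psi_t$ feeds $r_kY$ with current in $[2a_k,10a_k]$, and the two extreme values are taken at the endpoints. A $1$-interval exists by $I_1(0)=0$ and \eqref{e:osc}.

For $t$ in a $k$-interval, apply Lemma~\ref{l:stage} to $a_k^{-1}\psi_t(r_k\,\cdot)$ and $(r_k/a_k)W(r_k\,\cdot)$. The terms $M_0\omega_0$ and $W_i$ with $i<k$ vanish on $r_kY'$, and they form $W_{\rm out}$. The terms $W_i$ with $i>k$ have the required support and vanish on the bypass of stage $k+1$, and they form $W_{\rm in}$. So $\psi_t$ feeds $r_{k+1}Y$ throughout the interval.

By continuity, $I_k/a_k$ takes the values $I_1^-,I_1^+,\dots,I_{m_k+1}^-$ along a monotone sequence of times. At these times $I_{k+1}/a_{k+1}$ is alternately below $2$ and above $10$. Hence every $k$-interval contains $2m_k$ nonoverlapping $(k+1)$-intervals.

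Choosing a shortest one at each step, we obtain nested intervals that shrink to a point $t_*\in(0,T/2]$. Any neighborhood of $t_*$ contains a $k_0$-interval for some $k_0$. It therefore contains $n_k/n_{k_0}$ nonoverlapping $k$-intervals for each $k\ge k_0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharpness of the regularity}\label{s:sharp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We return to Cartesian coordinates and put $Q':=(-\frac12,\frac12)^2$ and $\Omega':=(-\frac12,\frac12)^3$. Note that $r_kY\subset Q'$. Fix a degree $d\ge1$. For an interval $Z$, let $P_h$ be the $L^2(Z)$-projection onto discontinuous piecewise polynomials of degree $d$ on the uniform partition of mesh size $h$. On each subinterval it is bounded in $L^1$, uniformly in $h$.

\begin{lemma}\label{l:rough}
Let $\mb v_t$ and $t_*$ be as in Proposition~\ref{p:cascade}. Let $b$ be a smooth diffeomorphism of a compact interval $Z$ onto a neighborhood of $t_*$, and put $\mb U(x',z):=\mb v_{b(z)}(x')$. Then:

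(i) $\partial_z\mb U\notin L^q(Q'\times Z)$ for every $q>2$.

(ii) $\|\mb U-P_h\mb U\|_{L^1(Q'\times Z)}$ is not $O(h^{1+s})$ for any $s>0$.
\end{lemma}

\begin{proof}
The functions $g_k:=I_k\circ b$ are Lipschitz, uniformly in $k$. For large $k$, the function $g_k$ passes between $2a_k$ and $10a_k$ on at least $cn_k$ nonoverlapping intervals.

(i) By H\"older's inequality on $r_kY\times Z$,
\[
8c\,1500^{1-k}=8cn_ka_k\le\int_Z|g_k'|\le Cr_k^{1-2/q}\|\partial_z\mb U\|_{L^q(Q'\times Z)} .
\]
By \eqref{e:scales}, $1500^kr_k^{1-2/q}\to0$. So the norm is infinite.

(ii) Divide $Z$ into $\lfloor cn_k/(2d+2)\rfloor$ equal parts, so that $h$ is comparable to $1/n_k$. The function $P_hg_k-6a_k$ changes sign at most $cn_k/2$ times. Hence it keeps one sign on at least $cn_k/2$ of the intervals above. On each of these, the Lipschitz bound gives $|g_k-P_hg_k|\ge2a_k$ on a subinterval of length $a_k/C$ next to one endpoint. Since $P_h$ commutes with integration in $x'$,
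\[
\|\mb U-P_h\mb U\|_{L^1(Q'\times Z)}\ge24r_k\|g_k-P_hg_k\|_{L^1(Z)}\ge c\,r_kn_ka_k^2\ge c\,r_k1500^{-2k}\,h .
\]
By \eqref{e:scales}, $r_k1500^{-2k}n_k^s\to\infty$ for every $s>0$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{t:main}
Let $\Omega=(-1,1)^3$, $\epsilon=\sigma=1$, $\rho=0$ and $\cP=[-1,1]$. Let $\alpha$, $\lo$, $\up$ be as in Section~\ref{s:problem}, and let $D$ be measurable with $\overline D\subset\Omega\setminus\{x_1=x_2\}$. There are data
\begin{itemize}
\item $\mb u_d\in C^\infty(\overline\Omega\times\cP)$, affine in $\mu$, and
\item $\mb E_d$, divergence free and jointly $C^\infty$ in $(x,\mu)$ for $x$ near $\overline D$,
\end{itemize}
such that the optimal control of $(\mathbb P)$ has the following properties for all $q>2$ and $s>0$.

(i) For every $\mu\in\cP$, we have $\mb u^*(\mu)\notin\mb W^{1,q}(\Omega')$ and $\mb u^*(\mu)\notin\mb W^{1+s,1}(\Omega')$.

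(ii) The map $\mu\mapsto\mb u^*(\mu)$ is not Lipschitz into $\mb L^q(\Omega')$, and it does not belong to $H^{1+s}(\cP;\mb L^2(\Omega'))$.
\end{theorem}

Together with Theorem~\ref{t:reg}, this classifies the interior regularity in this setting. For $\kappa\ge1$ and $1\le q\le\infty$, the optimal control lies in $\mb W^{\kappa,q}_{\rm loc}(\Omega)$ for all smooth data if and only if $\kappa=1$ and $q\le2$.

\begin{proof}
\emph{Step 1: the data.} Choose $\delta_0$ with $|\xi|\ge2\delta_0$ on $\overline D$, and take $W,T,V$ from Proposition~\ref{p:cascade}. Choose $\varsigma>0$ so small that all components of $\bar{\mb v}:=(\up-\lo)/\varsigma$ are at least $V$. Let $t_*$ be the corresponding point.

Let $B\in C^\infty([-1,1])$ satisfy $B(\pm1)=0$, $B<T$, $B(0)=t_*$, and $B'>0$ on $[-\frac12,\frac12]$. Let $\zeta\in C_c^\infty(-\frac12,\frac12)$ equal $1$ on $[-\frac14,\frac14]$. For $\mb c\in[-\frac1{20},\frac1{20}]^4$ define
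\begin{equation}\label{e:b}
b(z,\mu):=B(z)+\kappa_0\,\zeta(z)\,(\mu+c_0+c_1z+c_2\mu+c_3z\mu).
\end{equation}
We fix $\kappa_0>0$ so small that $b<T$ everywhere and $\partial_zb>0$ for $|z|\le\frac12$, for all $\mu$ and $\mb c$. The present proof works for every $\mb c$; we will choose it in Lemma~\ref{l:flat}. With $M_*:=3\max|\partial_zb|$, put
\begin{equation}\label{e:data}
\mb u_d(\mu):=\lo+\varsigma\big((b(x_3,\mu)-W(x'))\mb e,\,-M_*\big),\qquad
\mb u(\mu):=\lo+\varsigma\big(\mb v_{b(x_3,\mu)}(x'),\,0\big).
\end{equation}
By Lemma~\ref{l:lift}, $\mb u(\mu)$ is the projection of $\mb u_d(\mu)$ onto $\Uad=\lo+\varsigma\mb K_3$. Let $\mb E_d(\mu)$ be the state of $\mb u(\mu)$. The adjoint state then vanishes, so \eqref{e:vi} holds and $\mb u^*(\mu)=\mb u(\mu)$.

\emph{Step 2: smoothness of $\mb E_d$.} Extend the $i$th component of $\mb u$ evenly across the faces $x_i=\pm1$ and oddly across the other faces. The resulting $4$-periodic field is divergence free and has mean zero. Its convolution with the periodic Green function of $-\Delta$ is divergence free and has zero tangential trace on $\partial\Omega$, so it equals $\mb E_d$.

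By Proposition~\ref{p:cascade}(i), $\mb u$ is constant near $\overline D$, so $\mb E_d$ is smooth in $x$ there. The part of $\mb E_d(x;\mu)$ that depends on $\mu$ is an integral of $\mb v_{b(y_3,\mu)}(y')$ over $\{y\in\Omega:|\xi(y')|\le\delta_0,\ |y_3|\le\frac12\}$, against a kernel that is smooth for $x$ near $\overline D$. The map $b(\cdot,\mu)$ is a diffeomorphism of $[-\frac12,\frac12]$ onto a fixed interval. After the substitution $t=b(y_3,\mu)$, the parameter appears only in a smooth kernel. This proves joint smoothness.

\emph{Step 3: irregularity.} For (i), apply Lemma~\ref{l:rough} to $b(\cdot,\mu)$ on $Z=[-\frac12,\frac12]$. Part (i) of the lemma excludes $\mb W^{1,q}$. If $\mb u\in\mb W^{1+s,1}(\Omega')$ with $0<s<1$, then affine approximation on cubes of side $h$ and the $L^1$-bound for $P_h$ give $\|\mb u-P_h\mb u\|_{L^1}\le Ch^{1+s}$. This contradicts part (ii) of the lemma.

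For (ii), note that for every $z$ near $0$ the affine map $b(z,\cdot)$ sends $[-\frac14,\frac14]$ onto a neighborhood of $t_*$. So Lemma~\ref{l:rough} applies to the slice $\mu\mapsto\mb v_{b(z,\mu)}$. For these $z$, its $\mu$-derivative is not in $L^q(Q'\times(-\frac14,\frac14))$, and
\begin{equation}\label{e:slice}
\big(\mu\mapsto\mb v_{b(z,\mu)}\big)\notin H^{1+s}\big(-\tfrac14,\tfrac14;L^2(Q')^2\big)\qquad\text{for all }s>0 .
\end{equation}
Fubini's theorem now gives both assertions.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds for finite element and reduced basis approximation}\label{s:approx}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Low regularity does not by itself rule out fast approximation. An isolated singularity can be resolved by local refinement, and a rough curve may lie in a space of low dimension. We show that neither happens here.

\subsection{Adaptive finite elements}

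Fix a degree $d$ and a shape constant $\theta_0>0$. Consider partitions of $\Omega$ into at most $N$ convex cells $K$, each containing a ball of radius $\theta_0\operatorname{diam}K$. Let $\mathbb S_N$ be the set of all fields that are piecewise polynomial of degree $d$ on some such partition. Neither conformity nor quasi-uniformity is required.

\begin{theorem}\label{t:fem}
For the data of Theorem~\ref{t:main}, every $\mu\in\cP$ and every $s>0$,
\[
\operatorname{dist}_{\mb L^2(\Omega')}(\mb u^*(\mu),\mathbb S_N)\quad\text{is not }O(N^{-1/3-s}).
\]
On the other hand, piecewise constants on uniform cubic meshes give the error $O(N^{-1/3})$ in $\mb L^2(\Omega')$.
\end{theorem}

\begin{proof}
The second statement follows from Theorem~\ref{t:reg}(i). For the first, write $\mb u=\mb u^*(\mu)$ and let $\mb u_N\in\mathbb S_N$. Divide $\Omega'$ into segments $\{x'\}\times Z_i$, where the $Z_i$ form the uniform partition of mesh size $h$. Call a segment bad if it is not contained in one cell. Each cell accounts for at most two bad segments on each line in the $x_3$-direction that meets it. So the bad segments fill a set of measure at most
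\[
Ch\sum_K(\operatorname{diam}K)^2\le ChN^{1/3}\Big(\sum_K(\operatorname{diam}K)^3\Big)^{2/3}\le ChN^{1/3}.
\]
On a good segment, $\int|\mb u-P_h\mb u|\le C\int|\mb u-\mb u_N|$. On a bad one, $\int|\mb u-P_h\mb u|\le Ch\int|\partial_3\mb u|$. Since $\partial_3\mb u\in\mb L^2(\Omega')$, we obtain
\[
\|\mb u-P_h\mb u\|_{\mb L^1(\Omega')}\le C\|\mb u-\mb u_N\|_{\mb L^2(\Omega')}+Ch\,(hN^{1/3})^{1/2}.
\]
Suppose that the error $O(N^{-1/3-s})$ can be achieved. Choose $\varepsilon>0$ with $(1-\varepsilon)(1+3s)>1$, and take $N=\lceil h^{-3(1-\varepsilon)}\rceil$. The right-hand side is then $O(h^{1+s'})$ for some $s'>0$, contrary to Lemma~\ref{l:rough}(ii).
\end{proof}

\subsection{Reduced basis spaces}

Here we use the freedom in $\mb c$ to make the oscillations at different parameters nearly orthogonal. Put $X:=L^2(Q')^2$, $Z:=(-\frac14,\frac14)$ and $\cP':=(-\frac12,\frac12)$. The map $g(t):=\mb v_t|_{Q'}$ is Lipschitz into $X$. Let $\Delta_h^2$ denote the centered second difference in $\mu$. For $h=2^{-i}$ with $i\ge2$, define
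\[
K_h(z,\mu):=h^{-1}\Delta_h^2\,g(b(z,\mu)),\qquad(z,\mu)\in Z\times\cP' .
\]
Then $\|K_h(z,\mu)\|_X\le C$. We regard $K_h$ as the kernel of a Hilbert--Schmidt operator from $L^2(\cP')$ to $L^2(Z;X)$, with singular values $s_1(K_h)\ge s_2(K_h)\ge\cdots$.

\begin{lemma}\label{l:flat}
The vector $\mb c$ in \eqref{e:b} can be chosen so that $\sum_ns_n(K_h)^4\le Ch\log^4(1/h)$ for all $h=2^{-i}$, $i\ge2$.
\end{lemma}

\begin{proof}
With $K^{jl}:=K_h(z_j,\mu_l)$ we have
\[
\sum_ns_n(K_h)^4=\int_{Z^2\times\cP'^2}(K^{11},K^{12})_X\,(K^{21},K^{22})_X .
\]
Let $\mathbb E$ denote the average over $\mb c$ with respect to a smooth probability density supported in $[-\frac1{20},\frac1{20}]^4$. We claim that
\begin{equation}\label{e:decor}
\big|\mathbb E\,(K^{11},K^{12})_X(K^{21},K^{22})_X\big|\le C\min\Big(1,\frac{h}{|z_1-z_2|\,|\mu_1-\mu_2|}\Big).
\end{equation}
Since $K_h$ is bounded, we may assume $z_1\ne z_2$ and $|\mu_1-\mu_2|\ge2h$.

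Identify $\mb c$ with the polynomial $c_0+c_1z+c_2\mu+c_3z\mu$. We integrate first along lines $\theta\mapsto\mb c+\theta(z-z_2)(\mu-\mu_2)$, where $\mb c$ lies in the support of the density. Only $|\theta|\le1$ matters. Along such a line, $K^{21}$ and $K^{22}$ are constant. The three arguments of $g$ in $K^{12}$ move with speed at most $Ch$, so $K^{12}$ is Lipschitz in $\theta$, uniformly in $h$.

For $K^{11}$, write $b(z_1,\mu)=b_0(\mu)+\theta\,b_1(\mu)$ along the line. Here $b_0$ is affine and $b_1(\mu)=\kappa_0(z_1-z_2)(\mu-\mu_2)$. Put
\[
\Gamma(\mu):=\int_0^\theta g\big(b_0(\mu)+\theta'b_1(\mu)\big)\,d\theta' .
\]
If $g$ is smooth, then
\[
\Gamma''(\mu)=\frac1{b_1(\mu)}\int_0^\theta(b_0'+\theta'b_1')^2\,\frac{d}{d\theta'}g'\big(b_0(\mu)+\theta'b_1(\mu)\big)\,d\theta' ,
\]
and integration by parts gives $\|\Gamma''(\mu)\|_X\le C\|g'\|_\infty/|b_1(\mu)|$. By mollification, the resulting bound on second differences also holds for Lipschitz $g$. Since $|b_1(\mu)|\ge|b_1(\mu_1)|/2$ for $|\mu-\mu_1|\le h$, we get
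\[
\Big\|\int_0^\theta K^{11}\,d\theta'\Big\|_X=h^{-1}\|\Delta_h^2\Gamma(\mu_1)\|_X\le\frac{Ch}{|z_1-z_2|\,|\mu_1-\mu_2|}.
\]
The other three factors and the density are bounded and Lipschitz in $\theta$. One integration by parts in $\theta$ therefore proves \eqref{e:decor}.

Integrating \eqref{e:decor} gives $\mathbb E\sum_ns_n(K_h)^4\le Ch\log^2(1/h)$. Hence $\sum_ii^{-4}2^i\sum_ns_n(K_{2^{-i}})^4$ has finite mean. Any $\mb c$ for which this sum is finite will do.
\end{proof}

\begin{theorem}\label{t:width}
The data in Theorem~\ref{t:main} can be chosen so that, for every $s>0$,
\[
\limsup_{N\to\infty}N^{1+s}\,d_N\big(\mb u^*(\cP);\mb L^2(\Omega)\big)=\infty,\qquad
\limsup_{N\to\infty}N^{2+s}\,d_N\big(\mb E^*(\cP);\Hcurl\big)=\infty .
\]
In particular, for $p=1$ the exponent in Theorem~\ref{t:reg}(ii) is optimal even for smooth data.
\end{theorem}

\begin{proof}
Take $\mb c$ from Lemma~\ref{l:flat}. We prove the first assertion in the weaker norm of $\mb L^2(Q'\times Z)$. Suppose that the widths of $\mb u^*(\cP)$ in this norm are $O(N^{-1-s})$. By \eqref{e:data}, every $K_h(\cdot,\mu)$ then lies within $Ch^{-1}N^{-1-s}$ of one subspace of $L^2(Z;X)$ of dimension at most $N$. Splitting $K_h$ by the orthogonal projection onto this subspace gives
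\[
\|K_h\|_{L^2(Z\times\cP';X)}\le Ch^{-1}N^{-1-s}+\Big(\sum_{n\le N}s_n(K_h)^2\Big)^{1/2}\le Ch^{-1}N^{-1-s}+C(Nh)^{1/4}\log(1/h).
\]
Choose $\varepsilon>0$ with $(1-\varepsilon)(1+s)>1$, and take $N=\lceil h^{-(1-\varepsilon)}\rceil$. The right-hand side is then $O(h^{2s'})$ for some $s'\in(0,1)$. Thus $\sum_hh^{-2s'}\|K_h\|^2_{L^2}<\infty$, with the sum taken over dyadic $h$. For almost every $z\in Z$ it follows that
\[
\|\Delta_h^2\,g(b(z,\cdot))\|_{L^2(\cP';X)}\le C_z\,h^{1+s'}\qquad\text{for all dyadic }h\le\tfrac14 .
\]
Multiply $g(b(z,\cdot))$ by a cutoff in $C_c^\infty(\cP')$ that equals $1$ on $[-\frac14,\frac14]$. Since $g$ is Lipschitz, this adds only $O(h^2)$ to the bound. Plancherel's theorem on the frequency bands $[1/h,2/h]$ then shows that $g(b(z,\cdot))\in H^{1+s'/2}(-\frac14,\frac14;X)$. For $z$ near $0$, this contradicts \eqref{e:slice}.

Next suppose that spaces $\mathcal E_N$ of dimension $N$ contain fields $\mb E_N(\mu)$ with $\|\mb E^*(\mu)-\mb E_N(\mu)\|_{\Hcurl}\le CN^{-2-s}$. Let $\varphi_\delta$ be a standard mollifier of radius $\delta<\frac14$. We have $\mb u^*=\nabla\times\nabla\times\mb E^*$, and by Theorem~\ref{t:reg}(i) the controls are bounded in $\mb H^1_{\rm loc}$ uniformly in $\mu$. Therefore
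\[
\|\mb u^*(\mu)-\varphi_\delta*(\nabla\times\nabla\times\mb E_N(\mu))\|_{\mb L^2(Q'\times Z)}\le C\delta+C\delta^{-1}N^{-2-s}.
\]
These approximations lie in a space of dimension at most $N$. The choice $\delta=N^{-1-s/2}$ gives control widths $O(N^{-1-s/2})$ in $\mb L^2(Q'\times Z)$, which we have just excluded.
\end{proof}

\begin{remark}\label{r:scope}
We close with the scope of these results.

(a) Theorem~\ref{t:width} limits the state error of every linear reduced basis method, however its spaces are selected. It also limits the control error of every method that reduces the control linearly. It gives no lower bound for the error of the variationally discretized control \cite{Hi,AH,AQ} alone, since that control does not lie in a fixed finite-dimensional space. We do not claim that the state exponent $2$ is attained for all smooth data.

(b) The desired control is affine in $\mu$. The desired state is smooth in $\mu$, but we do not claim that it is a finite separable sum as assumed in \cite{AQ}.

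(c) The restriction on $D$ is used only to make $\mb E_d$ smooth. For any measurable $D$, including $D=\Omega$, the control \eqref{e:data} is optimal when $\mb E_d$ is its state, and all the lower bounds remain valid. By the periodic representation, $\mb E_d(\mu)$ then lies in $\mb W^{2,q}(\Omega)$ for all finite $q$. We have not settled the case $D=\Omega$ with $C^\infty$ data, or the case of analytic data.
\end{remark}

\end{document}
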